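\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\def\prob{\mathbb P}
\def\E{\mathbb E}
\def\ind{\mathbb I}
\def\H{\mathbb H}
\def\ball{{\sf B}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\def\cA{{\cal A}}
\def\poly{{\rm poly}}
\def\PB{P_{\rm B}^{\rm MAP}}

\title{Near-MAP Decoding up to the BP Threshold\\
on Graphs of Large Constant Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a Tanner graph of fixed girth, density evolution certifies only a
fixed accuracy for belief propagation (BP), and loops may leave an
error floor. We show how to lower this floor to that of maximum a
posteriori (MAP) decoding. For degrees $l\ge 3$ and $r$, and any
binary memoryless symmetric channel below the BP threshold, there is
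a constant $g$ with the following property. On \emph{every}
$(l,r)$-regular graph of girth at least $g$, the a posteriori
marginals can be computed to mean accuracy $\delta$ in deterministic
time $n\,\poly(1/\delta)$, and the MAP block error probability can be
attained within $\delta$ in randomized time $\poly(n/\delta)$. The
result extends to lifts of any base graph whose density evolution
limit obeys a strict stability condition.

We also prove a version that does not refer to BP. Suppose that the
degrees are bounded, the variable degrees are at least three, and the
girth is a large enough constant. Then any decoder that errs on each
bit with small enough constant probability, over a slightly noisier
channel, yields the same accuracy guarantees after polynomially many
calls.
\end{abstract}

\section{Introduction}

The theory of iterative decoding is largely a theory about trees.
Density evolution \cite{MCT} follows BP until the first loop closes.
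If the girth does not grow with the blocklength $n$, this happens
after a bounded number of iterations, and the analysis stops at a
bounded accuracy. What lies below that accuracy is the error floor
\cite{Richardson}. Part of it is due to the code, and part of it to
the decoder.

In approximate counting the situation is better. Weitz \cite{Weitz}
proved that the hard-core model on any graph of bounded degree can be
solved to arbitrary precision, in polynomial time, up to the
threshold computed on the tree. Lu, M\'easson and Montanari
\cite{LMM} adapted his construction to linear codes under the name of
tree pruning (TP) decoding. They conjectured that, at low enough
noise, MAP decoding can be approximated in linear time on every graph
of bounded degree. They proved this on the erasure channel, with
complexity $n\,\poly(1/\delta)$, for erasure probability below
$1/((l-1)(r-1))$.

For codes, however, the threshold computed on the tree is the BP
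threshold, and this is where codes are designed to operate. The
present paper proves a Weitz-type theorem up to that threshold. The
only requirement on the graph, beyond its degrees, is a girth larger
than a constant that depends neither on $n$ nor on $\delta$.

\subsection{Qualitative Features and Relation to Earlier Work}

Earlier guarantees fall into two groups. Those of the first group
reach practical noise levels but need a good graph. The block error
probability of iterative decoding is controlled when the girth grows
with $n$ \cite{LTZC}, or when the graph is a strong expander
\cite{BM}. Linear programming decodes $(3,6)$-regular codes of
logarithmic girth up to crossover probability $0.05$ \cite{ADS}. In
these results the decoder recovers the transmitted word. They do not
say how to match MAP decoding on a graph whose loops matter.

Those of the second group concern optimal decoding but need very low
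noise. Xu and Hassibi \cite{XH} treat expander codes. Kudekar and
Macris \cite{KM} prove decay of correlations on all graphs of bounded
degree. Closest to our aim, Zhao, Yuan and Liu \cite{ZYL} recently
gave an exact minimum-weight decoder that runs in expected linear
time on all such graphs. Their bound on the noise, which they
describe as conservative, is below $10^{-12}$ for degrees $(3,6)$.
The BP threshold for these degrees is about $0.084$.

As observed in \cite{LMM}, the main obstacle is that good codes have
no strong spatial mixing. The values on the boundary of a region
usually determine those inside, so a truncated computation cannot be
given an arbitrary boundary condition. We do not prescribe a boundary
condition at all. We search, by linear programming, for local
marginals that obey the Gibbs equations and rarely fail a list of
statistical tests. The tests are such that the transmitted word
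almost always passes them, while two words that differ on a large
connected set cannot both pass. The information gathered by BP enters
only through these tests.

Several ingredients have a history. Exchanging two configurations on
a cluster of disagreement is due to van den Berg \cite{vdB}. Moitra
\cite{Moitra} computed marginals from a linear program built on a
truncated coupling tree, and our consistency constraints are of
Sherali--Adams type \cite{SA}. Counting well separated witnesses goes
back to Beck and Alon \cite{Beck,Alon}, and finite-size criteria to
Dobrushin and Shlosman \cite{DS}. Reverse hypercontractivity
\cite{MOS} was applied to coding problems in \cite{LHV}.

\subsection{Contributions and Outline}

All decoding results concern binary memoryless symmetric channels and
graphs of bounded degree.
\begin{enumerate}
\item[$(i)$] Theorem~\ref{thm:BP} gives near-MAP decoding below the
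BP threshold on all $(l,r)$-regular graphs with $l\ge3$ and large
enough constant girth. Under a stability condition it also covers
lifts of base graphs with punctured bits and variables of degree one
or two. No expansion or minimum distance is assumed.
\item[$(ii)$] Theorem~\ref{thm:box} starts from an arbitrary decoder,
local or not, whose error probability on each bit is a small enough
constant at slightly higher noise. It turns this into a near-MAP
decoder. It applies to graphs of large enough constant girth with
variable degrees at least three, and to all graphs of subexponential
growth.
\item[$(iii)$] Proposition~\ref{propo:criterion} is a finite-size
criterion for near-MAP decoding that makes no assumption on the
girth.
\end{enumerate}
Section~\ref{sec:tree} describes the decoder, given the tests.
Section~\ref{sec:pruning} constructs the tests and proves the results
above. Section~\ref{sec:implications} draws consequences and states
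what is left open.

\section{Decoding through the Disagreement Tree}\label{sec:tree}

Let $G=(V,F,E)$ be a Tanner graph with $n$ variables and parity-check
matrix $\H$. Variable degrees are at most $l$, check degrees are at
most $r\ge2$, and $\Delta=l(r-1)$. Two variables are \emph{adjacent}
if they share a check. Distance and connectedness of sets of
variables refer to this relation. We write $\ball(A;t)$ for the set
of variables within distance $t$ of $A$, and
$D_t=\max_i|\ball(i;t)|$. A check is \emph{inside} $A$ if all its
variables are in $A$. An assignment on $A$ is \emph{valid} if it
satisfies the checks inside $A$.

A uniformly random codeword $x$ is transmitted. We use the standard
form of a symmetric channel \cite{MCT}. Independently for each $j$,
the channel draws $p_j\in[0,1/2]$ from a given law, draws a noise bit
$z_j$ equal to $1$ with probability $p_j$, and outputs
$y_j=(h_j,p_j)$, where $h_j=x_j\oplus z_j$. Its Bhattacharyya
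parameter is $B_j=\E\, 2\sqrt{p_j(1-p_j)}$. The a posteriori
distribution is
\begin{equation}\label{eq:post}
\mu(x)=\frac1Z\,\ind(\H x=0)\prod_{j\in V}w_j(x_j),
\end{equation}
with $w_j(h_j)=1-p_j$ and $w_j(h_j\oplus1)=p_j$. Its marginal on $A$
is $\mu_A$, and $\mu_i=\mu(x_i=1)$. The least possible block error
probability is $\PB$.

We call a class of graphs and channels \emph{MAP tractable} if there
is a constant $C$ such that the following can be done for every
member of the class and every $\delta\in(0,1/2)$.
\begin{enumerate}
\item[$(a)$] In time $Cn\delta^{-C}$, compute numbers $\nu_i$ with
$\E|\nu_i-\mu_i|\le\delta$ for every $i\in V$.
\item[$(b)$] In time $C(n/\delta)^C$, draw a word whose law is within
mean total variation distance $\delta$ of $\mu$.
\item[$(c)$] In time $C(n/\delta)^C$, decode with block error
probability at most $\PB+\delta$.
\end{enumerate}
Deciding bit $i$ according to $\nu_i$ gives an error probability
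within $2\delta$ of symbol MAP decoding. On the erasure channel
$\mu_i\in\{0,1/2,1\}$, so rounding $\nu_i$ returns $\mu_i$ with
probability at least $1-4\delta$. This is the form of guarantee used
in \cite{LMM}.

\subsection{Screens and Local Marginals}

Fix a variable $i$ and integers $t,L\ge1$. A \emph{test} $\omega$
consists of a connected set $A_\omega\ni i$ of at most $LD_t$
variables, and a set $\cR_\omega\subseteq\{0,1\}^{A_\omega}$. It
\emph{rejects} the assignments whose restriction to $A_\omega$ is in
$\cR_\omega$.

A family of tests is a \emph{$(t,L)$-screen at $i$} if it has the
following property. Let $K\ni i$ be connected with $|K|=L$, and let
$u,u'$ be valid assignments on $\ball(K;t)$ that differ at every
point of $K$. Then some test with $A_\omega\subseteq\ball(K;t)$
rejects $u$ or $u'$.

Let $\cS$ be the family of connected sets that contain $i$ and have
at most $2LD_t$ elements. The unknowns of our linear program are
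probability distributions $\nu_A$ on $\{0,1\}^A$, for $A\in\cS$. The
constraints are:
\begin{enumerate}
\item[(C1)] If $A\subset A'$, then $\nu_A$ is the marginal of
$\nu_{A'}$.
\item[(C2)] $\nu_A$ is supported on valid assignments.
\item[(C3)] For every codeword $c$ of $G$ with support in $A$, and
every $u\in\{0,1\}^A$,
\[
\nu_A(u)\,w_c(u\oplus c)=\nu_A(u\oplus c)\,w_c(u),
\]
where $w_c(u)=\prod_{j:c_j=1}w_j(u_j)$.
\end{enumerate}
The decoder minimizes
\[
\Phi(\nu)=\sum_\omega\nu_{A_\omega}(\cR_\omega)
\]
and returns $\nu_i=\nu_{\{i\}}(1)$.

\begin{propo}\label{propo:LP}
Let $\mu$ be a probability distribution of the form \eqref{eq:post},
with arbitrary weights $w_j\ge0$. For any screen at $i$ the program
is feasible, and every minimizer satisfies
\[
|\nu_i-\mu_i|\le 2\,\Phi(\mu).
\]
\end{propo}
\begin{proof}
The marginals of $\mu$ satisfy (C1) and (C2). They satisfy (C3)
because adding $c$ permutes the codewords. It therefore suffices to
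prove $|\nu_i-\mu_i|\le\Phi(\nu)+\Phi(\mu)$ for every feasible $\nu$.

Consider the following procedure, which reads two assignments $u,u'$
one variable at a time. Read variable $i$, and stop if $u_i=u'_i$.
Otherwise set $K=\{i\}$ and read $\ball(i;t)$. As long as $|K|<L$ and
$u,u'$ differ at some neighbor of $K$ outside $K$, add the first such
neighbor $j$ to $K$ and read the rest of $\ball(j;t)$. Each ball is
read in order of distance from its center. The set read so far is
thus always connected, and has at most $LD_t$ elements.

The possible runs form a tree, the \emph{disagreement tree}. A leaf
is a triple $(A,u,u')$, where $A$ is the set that was read and
$u,u'\in\{0,1\}^A$. When $u_i\ne u_i'$ we have $A=\ball(K;t)$. We
then call the leaf \emph{truncated} if $|K|=L$, and \emph{terminated}
otherwise. Give each leaf the weight $\nu_A(u)\mu_A(u')$.

Although $\nu$ need not come from a distribution on $\{0,1\}^V$,
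these weights behave like probabilities. Fix a complete word $u'$.
The procedure is then a decision tree in $u$. Let $A_0\in\cS$ have at
most $LD_t$ elements, and let ${\cal E}$ be an event depending on
$A_0$. Merging sibling leaves from the bottom up and using (C1), we
get
\begin{equation}\label{eq:merge}
\sum_{\text{leaves }(A,u)}\nu_{A\cup A_0}(u\text{ and }{\cal E})
=\nu_{A_0}({\cal E}).
\end{equation}
In particular the numbers $\nu_A(u)$ add up to one. Taking
${\cal E}=\{u_i=1\}$ and averaging over $u'\sim\mu$ gives
\begin{equation}\label{eq:diff}
\nu_i-\mu_i=\sum_{\text{leaves}}\nu_A(u)\mu_A(u')\,(u_i-u'_i).
\end{equation}

\emph{Terminated leaves cancel.} At such a leaf, every check that
meets $K$ is inside $A$, and $u,u'$ agree on its variables outside
$K$. If the weight is nonzero, both assignments are valid, so the
indicator $c$ of $K$ is a codeword. On the terminated leaves for
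which $c$ is a codeword, consider the map
\[
(A,u,u')\mapsto(A,u\oplus c,u'\oplus c).
\]
The procedure depends only on $u\oplus u'$, so this is an involution
on those leaves. It reverses the sign of $u_i-u_i'$.

It also preserves the weight. Put $\alpha=w_c(u)=w_c(u'\oplus c)$ and
$\alpha'=w_c(u\oplus c)=w_c(u')$. If $\alpha=\alpha'=0$, then
$\mu_A(u')=\mu_A(u'\oplus c)=0$. Otherwise (C3) shows that the
vectors $(\nu_A(u),\nu_A(u\oplus c))$ and
$(\mu_A(u'\oplus c),\mu_A(u'))$ are both multiples of
$(\alpha,\alpha')$. In either case
\[
\nu_A(u)\mu_A(u')=\nu_A(u\oplus c)\mu_A(u'\oplus c).
\]

\emph{Truncated leaves are light.} At a truncated leaf of nonzero
weight, some test $\omega$ with $A_\omega\subseteq A$ rejects $u$ or
$u'$. By \eqref{eq:merge}, the leaves at which a given $\omega$
rejects $u$ have total weight at most $\nu_{A_\omega}(\cR_\omega)$.
Those at which it rejects $u'$ have total weight at most
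$\mu_{A_\omega}(\cR_\omega)$. Summing over $\omega$ bounds the
absolute value of \eqref{eq:diff} by $\Phi(\nu)+\Phi(\mu)$.
\end{proof}

\subsection{From Screens to Decoders}

A screen may depend on $y$ and on coins tossed by the decoder. Its
\emph{risk} is the expected number of tests that reject the
transmitted word:
\[
\E\,\Phi(\mu)=\sum_\omega\prob\{\omega\text{ rejects }x\}.
\]

\begin{lemma}\label{lemma:reduction}
Consider a class with bounded degrees. Suppose there are constants
$t,L_1,C_1\ge1$ and $\lambda\in(0,1)$ such that, for every $m\ge1$,
each variable has a $(t,mL_1)$-screen with at most $e^{C_1m}$ tests
and risk at most $C_1\lambda^m$. Suppose these $n$ screens can be
listed in time $ne^{C_1m}$. Then the class is MAP tractable, and the
algorithm for $(a)$ is deterministic if the screens are. Moreover, a
code of minimum distance $d$ in the class has
\begin{equation}\label{eq:block}
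\PB\le 2C_1\,n\,\lambda^{\lfloor d/L_1\rfloor}.
\end{equation}
\end{lemma}
\begin{proof}
At most $(e\Delta)^s$ connected sets of size $s$ contain $i$. The
program thus has size $e^{O(m)}$ and is solved in time $e^{O(m)}$. By
Proposition~\ref{propo:LP}, $\E|\nu_i-\mu_i|\le2C_1\lambda^m$. Taking
$m=O(\log(1/\delta))$ proves $(a)$.

For $(b)$, draw the bits in order. At step $i$, replace $w_j$ for
each $j<i$ by the indicator of the value already drawn, keep the same
screen, and draw a bit with mean $\nu_i$. (If the program is
infeasible, output anything.) Couple this step by step with the exact
sequential sampler. The conditional distributions $\mu^{(i)}$ used by
the exact sampler have the form \eqref{eq:post} and average to $\mu$.
As $\Phi$ is linear, $\E\Phi(\mu^{(i)})=\E\Phi(\mu)$. The coupling
therefore fails with probability at most $2C_1n\lambda^m$, and
$m=O(\log(n/\delta))$ suffices.

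For $(c)$, draw $N=\lceil2/\delta\rceil$ samples, each with accuracy
$\delta/(2N)$, and return the most likely codeword among them. Let
$\theta=\max_x\mu(x)$, so that $\E\theta=1-\PB$. With exact samples
the probability of success is at least
$\E[\theta-\theta(1-\theta)^N]\ge\E\theta-1/N$. Inexact sampling
costs at most $\delta/2$ more.

Finally, let $x'$ be an exact sample from $\mu$, so that
$\PB\le\prob\{x'\neq x\}$. Every connected component of the support
of $x\oplus x'$ is a codeword. Take $m=\lfloor d/L_1\rfloor$, which
we may assume positive. If $x_i\ne x'_i$, the two words differ on a
connected set $K\ni i$ of size $mL_1$, so the screen at $i$ rejects
one of them. A union bound gives \eqref{eq:block}.
\end{proof}

If the $p_j$ take finitely many rational values, all these
computations are exact. For other channels, such as the Gaussian one,
rounding is harmless. The computation at $i$ involves $N=e^{O(m)}$
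variables. Round their $p_j$ to $b$ binary digits, and treat the
rounded values as the true crossover probabilities. This changes the
joint law of $(x,y)$ by at most $N2^{-b}$ in total variation. Hence
it changes each rejection probability, and $\mu_i$ in mean, by
$O(N2^{-b})$. The quantities $\beta_t(P)$ used below are
Bhattacharyya coefficients on boundedly many bits, and change by
$O(2^{-b/2})$. So $b=O(m)$ suffices. For $(b)$ and $(c)$, round all
the $p_j$ to $O(m+\log n)$ digits.

\section{Pruning the Tree}\label{sec:pruning}

We now construct screens of exponentially small risk. One test for
each connected set of size $L$ would be too many. We instead attach
tests to sparse skeletons of such sets.

\subsection{Witnesses}

Fix $k,t\ge1$. A \emph{$k$-path} is a set of $k$ variables that
induces a path in the adjacency relation. A \emph{witness} of order
$m$ at $i$ is a set $\omega$ of $m$ such paths with three properties.
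One of the paths contains $i$. Any two are at distance more than
$2t$. The graph on $\omega$ that joins paths at distance exactly
$2t+1$ is connected. Set
\[
A_\omega=\bigcup_{P\in\omega}\ball(P;t),\qquad
L_1=kD_{2t+1}(D_k+1).
\]
The union is disjoint, and $A_\omega$ is a connected set of size at
most $mkD_t$.

\begin{lemma}\label{lemma:witness}
$(i)$ Every connected set $K\ni i$ of size $mL_1$ contains the paths
of a witness of order $m$ at $i$.

$(ii)$ Let $\beta\ge0$ be a function on $k$-paths such that
$\sum_{P\ni v}\beta(P)\le S$ for all $v$. Then, summing over the
witnesses of order $m$ at $i$,
\[
\sum_\omega\prod_{P\in\omega}\beta(P)\le(4kD_{2t+1}S)^m.
\]
\end{lemma}
\begin{proof}
$(i)$ In a connected set with more than $D_k$ elements, every element
is the end of a $k$-path. Indeed, take the first $k$ points of a
shortest path, within the set, to a farthest element. This gives a
first path containing $i$.

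Suppose $j<m$ paths have been chosen, with union $U$. Every component
of $K\setminus\ball(U;2t)$ contains a point at distance exactly
$2t+1$ from $U$. So there are at most $jkD_{2t+1}$ components. If
each had at most $D_k$ elements, we would have $|K|\le jL_1$. Hence
some component is larger. In it, take a $k$-path that starts at
distance $2t+1$ from $U$.

$(ii)$ Each witness arises by labeling one of at most $4^m$ rooted
plane trees on $m$ nodes. The label of the root contains $i$, and the
label of a child of $P$ meets $\ball(P;2t+1)$. Summing over labels
from the leaves upward gives a factor at most $kD_{2t+1}S$ per node.
\end{proof}

\subsection{Pruning by Local Likelihoods}

The receiver knows the syndrome $\H z=\H h$. The \emph{local data} of
a $k$-path $P$ are the $p_j$ for $j\in\ball(P;t)$, and the syndrome
bits of the checks inside $\ball(P;t)$. Let $\pi_P$ be the
conditional law of $z_P$ given these data. It can be computed in
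constant time. With $\bar v$ the bitwise complement of $v$, define
\[
\beta_t(P)=\E\sum_{v\in\{0,1\}^P}\sqrt{\pi_P(v)\,\pi_P(\bar v)}.
\]
The geometric mean is concave. Therefore discarding part of the local
data can only increase this quantity.

\begin{propo}\label{propo:criterion}
Fix $l,r,k,t$ and $\lambda<1$. The Tanner graphs with degrees at most
$(l,r)$ and the symmetric channels that satisfy
\begin{equation}\label{eq:criterion}
4kD_{2t+1}\,\max_v\sum_{P\ni v}\beta_t(P)\le\lambda
\end{equation}
form a MAP tractable class, with a deterministic algorithm for $(a)$.
\end{propo}
\begin{proof}
We use one test for each witness $\omega$ of order $m$. An assignment
$u$ implies the noise $v=u\oplus h$. Reject $u$ if
\[
\prod_{P\in\omega}\pi_P(v_P)\le\prod_{P\in\omega}\pi_P(\bar v_P).
\]
If $u,u'$ differ at every point of every path of $\omega$, at least
one of them is rejected. By Lemma~\ref{lemma:witness}$(i)$, these
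tests form a $(t,mL_1)$-screen.

The transmitted word implies the true noise $z$. Almost surely
$\pi_P(z_P)>0$, and the ratio $\pi_P(\bar z_P)/\pi_P(z_P)$ depends
only on the pairs $(p_j,z_j)$ with $j\in\ball(P;t)$. These sets are
disjoint for the paths of a witness. By Markov's inequality and
independence,
\[
\prob\{\omega\text{ rejects }x\}
\le\prod_{P\in\omega}\E\sqrt{\frac{\pi_P(\bar z_P)}{\pi_P(z_P)}}
=\prod_{P\in\omega}\beta_t(P).
\]
By Lemma~\ref{lemma:witness}$(ii)$ the risk is at most $\lambda^m$.
The same enumeration with $\beta=1$ lists the $e^{O(m)}$ witnesses.
Lemma~\ref{lemma:reduction} now applies.
\end{proof}

The factor $kD_{2t+1}$ in \eqref{eq:criterion} is the whole price
paid for the loops of the graph. It grows exponentially in $t$, but
only linearly in $k$. Any exponential decay along paths will
therefore overcome it.

\subsection{Pruning up to the BP Threshold}

Let $G_0$ be a finite base graph, possibly with parallel edges, with
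a symmetric channel attached to each variable. A punctured variable
has $p_j=1/2$. We say that $G$ has \emph{type} $G_0$ if each of its
computation trees is a computation tree of $G_0$, with the same
channels. Every lift of $G_0$ has type $G_0$. Every $(l,r)$-regular
graph has the type of the complete bipartite graph with $r$ variables
and $l$ checks.

For an edge $e$ of $G_0$, let $b_t(e)$ be the Bhattacharyya parameter
of the check-to-variable message on $e$ after $t$ iterations of
density evolution. It decreases to a limit $b_\infty(e)$. To be
\emph{below the BP threshold} means that $b_\infty=0$ on all edges.
Define a matrix indexed by the edges of $G_0$ by
\[
M_t(e,e')=\sum_f B_j\prod_{f'\in\partial j\setminus\{e,f\}}b_t(f').
\]
Here $j$ is the variable end of $e$, and $\partial j$ is the set of
edges at $j$. The sum is over the $f\in\partial j\setminus\{e,e'\}$
that have the same check end as $e'$. Let $\kappa$ be the spectral
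radius of $M_\infty$.

Below the BP threshold, only variables of degree two contribute to
$M_\infty$. The inequality $\kappa<1$ is then the usual stability
condition \cite{MCT}, and $\kappa=0$ if there are no such variables.

\begin{theorem}\label{thm:BP}
If $\kappa<1$, there is a constant $g$ such that the Tanner graphs of
type $G_0$ and girth at least $g$ form a MAP tractable class, with a
deterministic algorithm for $(a)$. In particular, this holds for the
$(l,r)$-regular graphs with $l\ge3$, on every symmetric channel below
the BP threshold.
\end{theorem}
\begin{proof}
Fix $\gamma\in(\kappa,1)$. By continuity of the spectral radius,
choose $t$ such that $M_t$ has spectral radius below $\gamma$. There
is then $C_2\ge1$ such that the row sums of $M_t^s$ are at most
$C_2\gamma^s$ for all $s\ge0$. Let $g=4(k+t)+2$, with $k$ chosen
below.

Let $P$ be a $k$-path. Call a check at $j\in P$ a \emph{side check}
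if it does not join $j$ to a neighbor in $P$. Behind each side check
lies a branch of the computation tree, which we follow up to distance
$t$ from $j$. By the choice of $g$, these branches are trees in $G$
and are disjoint apart from their roots in $P$. Discard all the local
data except the $p_j$ on $P$ and the data of these branches.

The noise and the remaining data now split into independent blocks,
one for each $j\in P$. Within a block, the branches give
conditionally independent observations of $z_j$. The branch behind an
edge $f$ supplies the BP message on $f$ after $t$ iterations, whose
Bhattacharyya parameter is $b_t(f)$. Such parameters multiply over
conditionally independent observations. Hence
\begin{equation}\label{eq:product}
\beta_t(P)\le\prod_{j\in P}\Big(B_j
\prod_{\text{side edges }f\text{ at }j}b_t(f)\Big).
\end{equation}

A path through $v$ has two arms, with $s$ and $s'$ further variables,
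where $s+s'=k-1$. In \eqref{eq:product}, bound the factors of $v$ and
of the two endpoints by one. There are at most $\Delta$ choices for
the first step of an arm, and each later step is a multiplication by
$M_t$. The arms with $s$ variables therefore have total weight at
most $\Delta C_2\gamma^{s-1}$. This bound also holds for $s=0$. Thus
\begin{equation}\label{eq:pathsum}
\sum_{P\ni v}\beta_t(P)\le k(\Delta C_2)^2\gamma^{k-3}.
\end{equation}
Since $D_{2t+1}\le(\Delta+1)^{2t+1}$, condition \eqref{eq:criterion}
holds with $\lambda=1/2$ for a constant $k$ that does not depend on
$G$.
\end{proof}

In the regular case, all row sums of $M_t$ equal
$(l-1)(r-1)Bb_t^{\,l-2}$. Let $t$ be the first iteration at which
this is at most $1/2$. The proof then gives $g=O(t)$, with a constant
that depends only on the degrees. In other words, the graph has to
look like a tree only for a constant multiple of the time that
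density evolution needs to pass its bottleneck.

\subsection{Pruning by an Arbitrary Decoder}

We next build a screen from a decoder about which nothing is known
except a bound on its bit error probability. Its errors may be
arbitrarily correlated. For instance, it may fail on the whole block
with constant probability.

All bits now use one symmetric channel $W$ with $\bar p=\E p_j<1/2$,
which we assume can be simulated. For $\gamma\in(0,1/2)$, let
$W^\gamma$ be $W$ followed by a flip of $h_j$ with probability
$\gamma$. If $W$ is BSC$(\epsilon)$, then $W^\gamma$ is
BSC$(\epsilon+\gamma-2\epsilon\gamma)$.

Call $G$ \emph{$(t,M)$-thick} if the following holds for every $j$.
Any valid assignment on $\ball(j;t)$ whose support connects $j$ to a
variable at distance $t$ has weight at least $M$. Every graph is
$(t,t)$-thick. A graph with variable degrees at least three and girth
above $4t+2$ is $(t,2^t)$-thick. Indeed, each nonzero variable at
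distance less than $t$ forces at least two more in the next
generation.

\begin{theorem}\label{thm:box}
There is a constant $C_0=C_0(W,\gamma)$ with the following property.
Fix $l,r,t,M$. Consider $(t,M)$-thick graphs with degrees at most
$(l,r)$ and
\begin{equation}\label{eq:thick}
M\ge C_0\ln(4D_{2t+1}).
\end{equation}
Suppose that each comes with a decoder $\cA$ for $W^\gamma$ whose
error probability is at most $M/(C_0D_t)$, for every bit and every
transmitted codeword. Then these graphs are MAP tractable over $W$,
by randomized algorithms, if calls to $\cA$ are counted separately.
Task $(a)$ uses $\poly(1/\delta)$ calls, and tasks $(b)$ and $(c)$
use $\poly(n/\delta)$ calls.
\end{theorem}

Since $\ln D_{2t+1}=O(t)$, condition \eqref{eq:thick} holds for some
constant $t$ when variable degrees are at least three and the girth
is a large enough constant. It also holds, whatever the girth, for
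any family in which $\ln D_t=o(t)$ uniformly. A decoder that has the
required error probabilities on average over codewords can be given
them for each codeword, by adding a uniformly random codeword to its
input and subtracting it from its output.

The proof uses the reverse hypercontractive inequality of Mossel,
Oleszkiewicz and Sen \cite{MOS}. On a product probability space, let
$T_\rho$ keep each coordinate with probability $\rho$ and resample it
otherwise. If $q<q'<1$ and $\rho\le(1-q')/(1-q)$, then
$\|T_\rho f\|_q\ge\|f\|_{q'}$ for all $f\ge0$. We need the case
$q'=-q=s\in(0,1/2)$ and $\rho=1-2s$:
\begin{equation}\label{eq:reverse}
\E\,(T_\rho f)^{-s}\le 1/\,\E f^{s}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Define $a\in(0,1)$ by $(1-a)^2=1-2\gamma$, and put
\[
s=\frac a4,\qquad c=\frac{a(1-2\bar p)}2,\qquad C_0=\frac{64}{sc^2}.
\]
Given $m$, let $N_0=mM/2$ and $J=\lceil e^{c^2N_0/16}\rceil$.

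\emph{The screen.} A \emph{blank} is an output made of a uniform bit
and a fresh value of $p$. Choose a held-out set $U\subseteq V$ by
including each variable independently with probability $a$. Run $\cA$
independently $J$ times. In each run, replace the outputs in $U$ by
fresh blanks, and replace each other output by a fresh blank with
probability $a$. Each run then sees the channel $W^\gamma$. The same
runs serve for all variables $i$.

Take $k=1$, so that a witness $\omega$ consists of $m$ points and
$A_\omega$ of $m$ disjoint balls. The \emph{score} of a word is the
number of its disagreements with $h$ on $A_\omega\cap U$. Let
$\hat x^\omega$ be an output of least score among the $J$ runs. The
test $\omega$ rejects an assignment that differs from $\hat x^\omega$
in at least $N_0$ places of $A_\omega$.

To see that this is a screen, let $K,u,u'$ be as in the definition,
and let $\omega$ be a witness in $K$. As $|K|>D_t$, each point of
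$\omega$ is connected within $K$ to a variable at distance $t$. By
thickness, $u\oplus u'$ has weight at least $mM=2N_0$ on $A_\omega$.
Hence $u$ or $u'$ is rejected.

To bound the risk, fix $x$ and $\omega$. Call a run \emph{good} if it
makes at most $cN_0/4$ errors in $A_\omega$, and \emph{bad} if it
makes at least $N_0$.

\emph{Some run is good.} The expected number of errors of one run in
$A_\omega$ is at most $mM/C_0\le cN_0/8$. So a run is good with
probability at least $1/2$.

Let $\xi_j$ be a dummy symbol if $j\in U$, and $(p_j,z_j)$ otherwise.
Given $\xi$, the runs are independent, and each is good with the same
probability $\theta(\xi)$. Let $\xi'_j$ be the pair (value of $p$,
noise bit) seen by one run at $j$. Let $\pi$ be its law, and $\pi_0$
its law for a blank. Then $\pi\le2\pi_0$. Whatever $\xi_j$ is, the
conditional law of $\xi_j'$ is at least $a\pi_0\ge2s\pi$.

That conditional law can thus be written as
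$2s\pi+(1-2s)Q(\xi_j,\cdot)$, for a Markov kernel $Q$. Averaging over
$\xi_j$ shows that $Q$ maps the law of $\xi_j$ to $\pi$. Let
$f(\xi')\in[0,1]$ be the probability that $\cA$ is good when it sees
$\xi'$. Then $\theta=Q^{\otimes n}T_{1-2s}f$. By Jensen's inequality
and \eqref{eq:reverse},
\[
\E\,\theta^{-s}\le\E\,(T_{1-2s}f)^{-s}\le1/\E f^s\le1/\E f\le2.
\]
Since $(1-\theta)^J\le\min\{1,1/(J\theta)\}\le(J\theta)^{-s}$, the
probability that no run is good is at most $2J^{-s}$.

\emph{Bad runs score poorly.} If a run has error set
${\cal E}\subseteq A_\omega$, its score exceeds that of $x$ by
\[
X=\sum_{j\in{\cal E}}\ind(j\in U)(1-2z_j).
\]
A good run has $X\le cN_0/4$. Now condition on the input $\xi'$ and
the coins of a single run. This fixes ${\cal E}$, and the terms of
$X$ remain independent. We have
$\prob\{j\in U|\xi'_j\}=a\,(d\pi_0/d\pi)(\xi_j')\ge a/2$. Given
$j\in U$, the bit $z_j$ is independent of $\xi_j'$. Each term thus
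lies in $[-1,1]$ and has mean at least $c$. By Hoeffding's
inequality, the probability that the run is bad and has $X\le cN_0/2$
is at most $e^{-c^2N_0/8}$.

The test rejects $x$ only if the selected run is bad. Therefore
\begin{align*}
\prob\{\omega\text{ rejects }x\}&\le2J^{-s}+Je^{-c^2N_0/8}\\
&\le4e^{-sc^2N_0/16}\le4\,(4D_{2t+1})^{-2m},
\end{align*}
where the last step is \eqref{eq:thick}. By
Lemma~\ref{lemma:witness}$(ii)$ there are at most $(4D_{2t+1})^m$
witnesses, so the risk is at most $4^{1-m}$. Since $J=e^{O(m)}$,
Lemma~\ref{lemma:reduction} completes the proof.
\end{proof}

\section{Theoretical Implications}\label{sec:implications}

The first consequence concerns error floors. In the range covered by
our theorems, any floor that exceeds an inverse polynomial is a
property of the code, and is caused by codewords of logarithmic
weight.

\begin{coro}
Assume the hypotheses of Theorem~\ref{thm:BP}, or those of
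Theorem~\ref{thm:box} with a polynomial-time decoder $\cA$. For every
fixed $\alpha>0$ there is a randomized polynomial-time decoder with
block error probability at most $\PB+n^{-\alpha}$. Moreover
$\PB\le Cne^{-d/C}$, where $d$ is the minimum distance and $C$
depends only on the class.
\end{coro}
\begin{proof}
Use $(c)$ with $\delta=n^{-\alpha}$, and \eqref{eq:block}.
\end{proof}

The second does not depend on whether BP is the best efficient
algorithm. On graphs of growing girth, making the bit errors rare is
essentially as hard as near-MAP decoding.

\begin{coro}
Let $\{G_n\}$ have bounded degrees, variable degrees at least three,
and girth tending to infinity at any rate. Suppose that some
polynomial-time decoder has error probability tending to zero,
uniformly over the bits, on {\rm BSC}$(\epsilon')$ with
$\epsilon'<1/2$. Then for all $\epsilon<\epsilon'$ and $\alpha>0$, a
randomized polynomial-time decoder has block error probability at
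most $\PB+n^{-\alpha}$ on {\rm BSC}$(\epsilon)$, for all large $n$.
\end{coro}
\begin{proof}
Take $\gamma=(\epsilon'-\epsilon)/(1-2\epsilon)$. Fix $t$ so that
$M=2^t$ satisfies \eqref{eq:thick}. After randomizing the codeword,
Theorem~\ref{thm:box} applies for large $n$.
\end{proof}

Finally, Proposition~\ref{propo:criterion} applies to graphs with
arbitrarily short loops. We record two cases. The first involves the
decoder ${\sf MAP}(i;t)$ of \cite{LMM}, which decodes bit $i$
optimally on the subgraph $\ball(i;t)$, at a cost doubly exponential
in $t$. It says that one good radius is enough to reach every
precision at polynomial cost. The second extends the erasure result
of \cite{LMM} to all symmetric channels, with accuracy measured as in
$(a)$.

\begin{coro}
For degrees at most $(l,r)$ and arbitrary girth, each of the
following defines a MAP tractable class.

$(i)$ For a fixed $t\ge1$, the decoder ${\sf MAP}(i;t)$ has error
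probability at most $(10D_{2t+1})^{-2}$ at every $i$.

$(ii)$ All bits use a fixed symmetric channel with $(l-1)(r-1)B<1$.
\end{coro}
\begin{proof}
For $(i)$, take $k=1$. By Jensen's inequality, $\beta_t(\{i\})$ is at
most twice the square root of the error probability. So
\eqref{eq:criterion} holds with $\lambda=4/5$. For $(ii)$, take $t=1$
and discard all syndrome bits, which gives $\beta_t(P)\le B^k$. After
its first step, an arm of a path has at most $(l-1)(r-1)$
continuations per step. Hence \eqref{eq:pathsum} holds with $C_2=1$
and any $\gamma$ strictly between $(l-1)(r-1)B$ and $1$. A large $k$
gives \eqref{eq:criterion}.
\end{proof}

These results are about complexity, and we do not propose the decoder
for practical use. Our bound on the exponent $C$ grows exponentially
with $k$ and $t$. Three questions remain open here. We prove no
hardness result above the BP threshold. We do not know whether
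thickness can be dropped from Theorem~\ref{thm:box}. And our
guarantees are additive, so they do not give the MAP error exponent
when $\PB$ is smaller than every inverse polynomial.

\end{document}
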